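\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{mdframed}
\usepackage{hyperref}

\def\RR{{\mathbb R}}
\def\BB{{\mathbb B}}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newmdtheoremenv{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On the universality of the three operator splitting scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
The gradient mapping $G$ of the three operator splitting is built from a gradient and two subdifferentials, but its usual analysis retains only that $\gamma G$ is $(1-\gamma L/4)$-cocoercive. We ask the converse question: which operators are gradient mappings of convex problems? For $\gamma L\le4$ we show that every $\beta$-cocoercive operator is the restriction of some $\gamma G$ to an invariant subspace if and only if $\beta\ge1-\gamma L/8$. In particular, every firmly nonexpansive map is such a restriction of the Douglas-Rachford operator of two convex functions. Doubling the dimension suffices for this and is in general necessary.
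\end{abstract}

\section{Introduction}

This note is about convex problems with three terms,
\begin{equation}\tag{OPT}\label{eq:opt}
\boxed{\ \min_{x\in\RR^n}\ f(x)+g(x)+h(x)\ }
\end{equation}
of which $f$ has an $L$-Lipschitz gradient, while $g$ and $h$ are handled through their proximal operators. With step size $\gamma$, one iteration of the splitting of \citet{davis} sends $y$ to $y^+$, where
\begin{equation}\tag{ALG}\label{eq:alg}
\boxed{\ \begin{aligned}
x&=\prox_{\gamma g}(y),\qquad z=\prox_{\gamma h}(2x-y-\gamma\nabla f(x)),\\
y^+&=y-\gamma G(y),\qquad G(y):=(x-z)/\gamma .
\end{aligned}\ }
\end{equation}
The cases $g=0$ and $f=0$ are the proximal gradient and Douglas-Rachford methods.

\citet{pedregosa} calls $G$ the gradient mapping, since it equals $\nabla f$ when $g=h=0$, and derives the rate $\|G(y^k)\|^2=\mathcal O(1/k)$ from one ``master inequality''. Together with the smoothness of $f$, that inequality gives
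\begin{equation}\label{eq:master}
\ip{\gamma G(y)-\gamma G(\tilde y)}{y-\tilde y}\ge\Big(1-\frac{\gamma L}{4}\Big)\|\gamma G(y)-\gamma G(\tilde y)\|^2 .
\end{equation}
This is a form of the averagedness proved by \citet{davis}. If $G$ has a zero, it yields convergence for $\gamma L<2$, and for $\gamma L<4$ after under-relaxation~\citep{aragon}. However, \eqref{eq:master} also holds when the three functions are replaced by monotone operators. One may therefore wonder how much of a gradient is left in the gradient mapping. Which operators occur as $\gamma G$ for a convex problem?

Dimension-free guarantees are not affected by extra variables, so we say that an operator is \emph{realized} if it is the restriction of $\gamma G$ to an invariant subspace. We prove the following.
\begin{itemize}
\item For $\gamma L\le 4$, every $(1-\gamma L/8)$-cocoercive operator on $\RR^p$, linear or not, is realized by a convex problem in $\RR^{3p}$ with a fixed quadratic $f$. The constant is optimal (Theorem~\ref{thm:main}).
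\item For $\gamma L\le2$, monotone inclusions realize exactly the $(1-\gamma L/4)$-cocoercive operators. For $f=0$, convex problems realize exactly the firmly nonexpansive ones (Theorem~\ref{thm:converse}). The least dimension that always suffices in the latter case is $2p$, for $p\ge2$ (Theorem~\ref{thm:dim}).
\item Up to an arbitrarily small error, $g$ and $h$ can be indicator functions (Theorem~\ref{thm:sets}).
\end{itemize}
Two consequences follow. Running \eqref{eq:alg} on any monotone inclusion amounts to running it on a convex problem with $L$ doubled, and no smaller factor will do. Moreover, every fixed-coefficient method built on the Douglas-Rachford operator has the same worst-case residual on pairs of polyhedra as on arbitrary firmly nonexpansive maps.

\citet{eckstein} observed that the Douglas-Rachford operator of two convex functions need not be a proximal operator, and \citet{schaad} showed that this is typical in the linear case. The closest result to ours is that of \citet{huang}, who proved that the constant in \eqref{eq:master} is tight for monotone operators. Their tool, the scaled relative graph, was applied to convex problems by \citet{yi}. It records how an operator acts on pairs of points, whereas we prescribe the whole operator. We will see that the constant $1-\gamma L/8$ cannot be detected on pairs. \citet{zamani} showed that two lines attain the worst-case residual of the plain Douglas-Rachford iteration over monotone operators; Corollary~\ref{cor:transfer} extends this equality of worst cases to all choices of coefficients. Convexity does help if the two proximal steps use different step sizes~\citep{nilsson}, a variant that we do not consider.

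The idea of encoding an operator by a function of twice as many variables is due to \citet{fitzpatrick}, and it also underlies the formula of \citet{azagra} for Lipschitz extensions. When $f=0$, our $h$ is a rescaled Fitzpatrick function. The optimal constant for $L>0$ comes from a different construction, in which $g$ and $h$ each carry half of the cocoercivity inequality.

\section{Analysis}

A \emph{convex problem} is an instance of \eqref{eq:opt}, in any dimension, with a step size such that:
\begin{itemize}
\item[\bfseries (A1)] $f$ is convex and $\nabla f$ is $L$-Lipschitz, where $L\ge0$.
\item[\bfseries (A2)] $g$ and $h$ are proper, closed and convex.
\item[\bfseries (A3)] $\ell:=\gamma L\le4$.
\end{itemize}
In an \emph{operator problem}, $\partial g$ and $\partial h$ are replaced by maximal monotone operators, their proximal operators by resolvents, and $\nabla f$ by a $1/L$-cocoercive operator (a constant one if $L=0$). After multiplying the three terms by $\gamma$ we may assume that $\gamma=1$ and $L=\ell$, and we do so from now on.

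\begin{definition}[Cocoercive operator]
Let $\emptyset\ne D\subseteq\RR^p$ and $\beta>0$. An operator $B:D\to\RR^p$ is $\beta$-cocoercive if
$$\ip{b-\tilde b}{a-\tilde a}\ge\beta\|b-\tilde b\|^2\qquad\text{for all }a,\tilde a\in D,$$
where, here and below, $b=B(a)$ and $\tilde b=B(\tilde a)$. Equivalently, $I-2\beta B$ is $1$-Lipschitz. Firmly nonexpansive means $1$-cocoercive.
\end{definition}

\begin{definition}[Realization]
A problem in $\RR^n$ realizes $B:D\to\RR^p$ if there is a linear isometry $E:\RR^p\to\RR^n$ such that $G(Ea)=EB(a)$ for all $a\in D$.
\end{definition}

If $D=\RR^p$, the range of $E$ is then invariant under \eqref{eq:alg}, and on it the algorithm is an isometric copy of the iteration $a^+=a-B(a)$.

The optimality conditions of the two proximal steps show that $G(y)=r$ if and only if there are vectors $x,z,u,v,w$ with
\begin{gather}
u\in\partial g(x),\qquad v\in\partial h(z),\qquad w=\nabla f(x),\label{eq:incl}\\
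y=x+u,\qquad r=x-z=u+v+w.\label{eq:lin}
\end{gather}
These vectors are determined by $y$, and we call them the vectors \emph{attached} to $y$. Substituting $x=z+r$, we see that any real or complex vectors satisfying \eqref{eq:lin} also satisfy
\begin{equation}\label{eq:id}
\ip ux+\ip vz+\ip wx=\ip rx+\ip ur+\ip wr-\|r\|^2 .
\end{equation}
Complex inner products are linear in the first argument. We also use the inequality \citep[Theorem 2.1.5]{nesterov}
\begin{equation}\label{eq:smooth}
f(\tilde x)\ge f(x)+\ip{\nabla f(x)}{\tilde x-x}+\frac1{2\ell}\|\nabla f(\tilde x)-\nabla f(x)\|^2,
\end{equation}
which makes $\nabla f$ $1/\ell$-cocoercive. When $\ell=0$ the gradient is constant, and terms divided by $\ell$ are read as zero. Applying \eqref{eq:id} to the differences $\Delta$ between two points recovers \eqref{eq:master}, for convex and operator problems alike:
$$\ip{\Delta r}{\Delta y}\ge\|\Delta r\|^2+\frac1\ell\|\Delta w\|^2-\ip{\Delta w}{\Delta r}\ge\Big(1-\frac\ell4\Big)\|\Delta r\|^2 .$$

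Our first lemma shows that the extra variables create no shortcut to a solution. We write $\zer$ for the set of zeros.

\begin{lemma}[Zeros of a realization]\label{lem:zeros}
Suppose that a problem realizes $B:\RR^p\to\RR^p$. Then $E^\top(\zer G)=\zer B$, and $\dist(Ea,\zer G)=\dist(a,\zer B)$ for all $a$.
\end{lemma}
\begin{proof}
Clearly $E(\zer B)\subseteq\zer G$. Let $G(y^*)=0$ and $a^*=E^\top y^*$. By \eqref{eq:master} and (A3), $G$ is monotone, so
$$\ip{B(a)}{a-a^*}=\ip{G(Ea)}{Ea-y^*}\ge0\qquad\text{for all }a.$$
Take $a=a^*-tB(a^*)$, divide by $t$ and let $t\downarrow0$. Since $B=E^\top GE$ is continuous, we get $B(a^*)=0$. The distances agree because $\|a-a^*\|\le\|Ea-y^*\|$.
\end{proof}

{\bfseries Outline of the proof}. Lemma~\ref{lem:pairing} turns a cocoercive operator into a convex function and is the source of all our constructions. The obstructions come from Lemmas~\ref{lem:triangle} and~\ref{lem:rotation}, which examine a slow rotation at the vertices of a triangle. The four theorems are then deduced from these lemmas.

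\begin{lemma}[Symmetric pairings]\label{lem:pairing}
Let $B:D\to\RR^p$ be $\beta$-cocoercive and set
$$K(a,\tilde a)=\ip b{\tilde a}+\ip a{\tilde b}-2\beta\ip b{\tilde b}.$$
Let $\lambda\ge0$, and let $x,u:D\to\RR^n$ satisfy $\ip{u(a)}{x(\tilde a)}=\lambda K(a,\tilde a)$ for all $a,\tilde a\in D$. Then
$$\varphi(\xi)=\sup_{a\in D}\Big\{\ip{u(a)}{\xi}-\frac\lambda2K(a,a)\Big\}$$
is proper, closed and convex, with $\varphi(x(a))=\frac\lambda2K(a,a)$ and $u(a)\in\partial\varphi(x(a))$ for all $a\in D$.
\end{lemma}
\begin{proof}
By cocoercivity,
$$K(a,a)+K(\tilde a,\tilde a)-2K(a,\tilde a)=2\ip{b-\tilde b}{a-\tilde a}-2\beta\|b-\tilde b\|^2\ge0 .$$
Hence at $\xi=x(\tilde a)$ each term of the supremum is at most $\frac\lambda2K(\tilde a,\tilde a)$, with equality for $a=\tilde a$. So $\varphi$ is a supremum of affine functions that is finite at $x(\tilde a)$, and the affine minorant with slope $u(\tilde a)$ touches it there.
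\end{proof}

Let $\zeta=e^{2\pi i/3}$. To three real vectors $x_0,x_1,x_2$, indexed modulo $3$, we associate the complex vector
$$\hat x=\frac{\sqrt2}{3}\sum_j\zeta^{-j}x_j .$$
The next lemma is a form of the classical link between cyclic monotonicity and sectors of the complex plane~\citep{asplund}.

\begin{lemma}[Three-point inequality]\label{lem:triangle}
Let $x_j,z_j,u_j,v_j,w_j$ be attached to three points $y_j$ in a convex problem. Then each of the numbers
$$\sigma_g=\ip{\hat u}{\hat x},\qquad\sigma_h=\ip{\hat v}{\hat z},\qquad\sigma_f=\ip{\hat w}{\hat x}-\frac1\ell\|\hat w\|^2$$
satisfies $|\sigma|\le2\re\sigma$.
\end{lemma}
\begin{proof}
Since $1+\zeta+\bar\zeta=0$,
$$\ip{\hat u}{\hat x}=\frac29\sum_{j,k}\zeta^{k-j}\ip{u_j}{x_k-x_j}=-\zeta S_+-\bar\zeta S_-,\qquad S_\pm=\frac29\sum_j\ip{u_j}{x_j-x_{j\pm1}} .$$
Adding the subgradient inequalities around the triangle gives $S_\pm\ge0$. Therefore $|\sigma_g|\le S_++S_-=2\re\sigma_g$, and likewise for $\sigma_h$. With $w$ in place of $u$, inequality \eqref{eq:smooth} gives
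$$S_\pm\ge\frac1{9\ell}\sum_j\|w_j-w_{j+1}\|^2=\frac1\ell\|\hat w\|^2 .$$
As $-\zeta-\bar\zeta=1$, the same argument applies to $\sigma_f$ with $S_\pm-\|\hat w\|^2/\ell$ in place of $S_\pm$.
\end{proof}

For $p\ge2$, let $Q_\theta$ be the rotation of $\RR^p$ by the angle $\theta$ in the first two coordinates, and set
$$a_j=Q_{2\pi j/3}\,e_1\quad(j=0,1,2),\qquad M_\theta=\frac1{2\beta}(I-Q_\theta).$$
The operator $M_\theta$ is $\beta$-cocoercive.

\begin{lemma}[Slow rotations]\label{lem:rotation}
Let $\beta>0$ and $0<\theta<1$. Suppose that a convex problem realizes the restriction of $M_\theta$ to $\{a_0,a_1,a_2\}$, and consider the vectors attached to $y_j=Ea_j$. Then
$$\|\hat u\|^2=\frac12+\mathcal O(\theta)\qquad\text{and}\qquad1-\beta\le\frac\ell8+\mathcal O(\theta),$$
with constants that depend only on $\beta$ and $\ell$.
\end{lemma}
\begin{proof}
The vector $\hat a=(e_1-ie_2)/\sqrt2$ is an eigenvector of $Q_\theta$ with eigenvalue $e^{i\theta}$. Hence
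$$\|\hat y\|=1,\qquad\hat r=\mu\hat y,\qquad\mu=\frac{1-e^{i\theta}}{2\beta}.$$
With $\varepsilon=|\mu|=\mathcal O(\theta)$ we have $\re\mu=\beta\varepsilon^2$ and $|\im\mu|\ge\varepsilon/2$. Put $t=\ip{\hat u}{\hat y}=\|\hat u\|^2+\sigma_g$, so that $\ip{\hat y}{\hat x}=1-\bar t$. The hatted vectors satisfy \eqref{eq:lin}, and \eqref{eq:id} becomes
\begin{equation}\label{eq:complex}
\sigma_f+\sigma_g+\sigma_h+\frac1\ell\|\hat w\|^2=\mu+2i\im(\bar\mu t)+\bar\mu\ip{\hat w}{\hat y}-\varepsilon^2 .
\end{equation}
Taking real parts gives
\begin{equation}\label{eq:real}
\re(\sigma_f+\sigma_g+\sigma_h)+\frac1\ell\|\hat w\|^2\le(\beta-1)\varepsilon^2+\varepsilon|\ip{\hat w}{\hat y}| .
\end{equation}
All four terms on the left are nonnegative by Lemma~\ref{lem:triangle}. It follows first that $\|\hat w\|=\mathcal O(\varepsilon)$, and then that each $\re\sigma$ is $\mathcal O(\varepsilon^2)$. By the same lemma, each $|\sigma|$ is $\mathcal O(\varepsilon^2)$.

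The imaginary part of \eqref{eq:complex} now reads $(1-2\|\hat u\|^2)\im\mu=\mathcal O(\varepsilon^2)$, which is the first claim. For the second, note that
$$\ip{\hat w}{\hat y}=\ip{\hat w}{\hat u}+\sigma_f+\frac1\ell\|\hat w\|^2=\ip{\hat w}{\hat u}+\mathcal O(\varepsilon^2).$$
Inserting this in \eqref{eq:real} and using Young's inequality,
$$(1-\beta)\varepsilon^2\le\varepsilon\|\hat w\|\|\hat u\|-\frac1\ell\|\hat w\|^2+\mathcal O(\varepsilon^3)\le\frac\ell4\varepsilon^2\|\hat u\|^2+\mathcal O(\varepsilon^3).$$
It remains to divide by $\varepsilon^2$ and apply the first claim.
\end{proof}

{\bfseries Remark}. If $g=0$ then $\hat u=0$, and if $h=0$ then $\hat u=\hat r-\hat w=\mathcal O(\theta)$. Both contradict the lemma for small $\theta$. So there is no $\beta$ for which the proximal gradient method realizes all $\beta$-cocoercive operators, and the following theorem needs both nonsmooth terms.

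\begin{theo}[Universality]\label{thm:main}
Let $0\le\ell\le4$.
\begin{enumerate}
\item[(i)] Every $(1-\ell/8)$-cocoercive operator $B:D\to\RR^p$ is realized by a convex problem in $\RR^p\times\RR^p\times\RR^p$, with
$$Ea=\frac1{\sqrt2}(a,a,0),\qquad f(\xi_1,\xi_2,\xi_3)=\frac\ell2\|\xi_2\|^2 .$$
\item[(ii)] If $0<\beta<1-\ell/8$, there is a linear $\beta$-cocoercive operator on $\RR^2$ whose restriction to three points is realized by no convex problem, in any dimension.
\end{enumerate}
\end{theo}
\begin{proof}
(i) Let $\beta=1-\ell/8$ and $s=\sqrt{(4-\ell)/8}$. For $a\in D$ define
\begin{align*}
\sqrt2\,x(a)&=\big(a-\tfrac12b,\ \tfrac12b,\ sb\big),&
\sqrt2\,u(a)&=\big(\tfrac12b,\ a-\tfrac12b,\ -sb\big),\\
\sqrt2\,z(a)&=\big(a-\tfrac32b,\ -\tfrac12b,\ sb\big),&
\sqrt2\,v(a)&=\big(\tfrac12b,\ \tfrac{3-\ell}2b-a,\ sb\big),
\end{align*}
and let $w(a)=\nabla f(x(a))$, so that $\sqrt2\,w(a)=(0,\frac\ell2b,0)$. Adding coordinates gives
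$$x+u=Ea,\qquad x-z=u+v+w=Eb,$$
which is \eqref{eq:lin}. Next,
\begin{align*}
2\ip{u(a)}{x(\tilde a)}&=\tfrac12\ip b{\tilde a}+\tfrac12\ip a{\tilde b}-\big(\tfrac12+s^2\big)\ip b{\tilde b},\\
2\ip{v(a)}{z(\tilde a)}&=\tfrac12\ip b{\tilde a}+\tfrac12\ip a{\tilde b}-\big(\tfrac32-\tfrac\ell4-s^2\big)\ip b{\tilde b}.
\end{align*}
By the choice of $s$, both coefficients in parentheses equal $\beta$. Thus
$$\ip{u(a)}{x(\tilde a)}=\ip{v(a)}{z(\tilde a)}=\tfrac14K(a,\tilde a).$$
Applying Lemma~\ref{lem:pairing} to each pair, we obtain $g$ and $h$ with $u(a)\in\partial g(x(a))$ and $v(a)\in\partial h(z(a))$ for all $a\in D$. This is \eqref{eq:incl}, so $G(Ea)=Eb$.

(ii) By Lemma~\ref{lem:rotation}, $M_\theta$ has this property for all small enough $\theta>0$.
\end{proof}

We now compare this with what monotone inclusions can do. For them, \eqref{eq:master} has an exact converse.

\begin{theo}[Converse of the master inequality]\label{thm:converse}
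Let $0\le\ell\le2$. An operator $B:D\to\RR^p$ is realized by an operator problem if and only if it is $(1-\ell/4)$-cocoercive, and then it is realized in $\RR^{2p}$. This problem can be chosen convex if $\ell=0$ (with $f=0$), if $D=\RR^p$ and $B$ is a gradient, or if $D$ has two points.
\end{theo}
\begin{proof}
Necessity is \eqref{eq:master}. For sufficiency let $\beta=1-\ell/4$. By Kirszbraun's theorem, $I-2\beta B$ has a $1$-Lipschitz extension to $\RR^p$, so we may assume $D=\RR^p$. Set
$$\kappa=1-\frac\ell2,\qquad c=\frac1{\sqrt{2\beta}},\qquad s=c\sqrt\kappa,\qquad Ea=(ca,sa).$$
Since $1+\kappa=2\beta$, we have $c^2+s^2=1$ and $E$ is an isometry. Let $g$ be the indicator function of $\RR^p\times\{0\}$, and in place of $\nabla f$ take
$$C(\xi)=\frac\ell2\,EB(2\beta E^\top\xi).$$
With $a=2\beta E^\top\xi$ we have
$$\ip{\Delta C}{\Delta\xi}=\frac\ell{4\beta}\ip{\Delta b}{\Delta a}\ge\frac\ell4\|\Delta b\|^2=\frac1\ell\|\Delta C\|^2,$$
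so $C$ is admissible. Now define
$$x=(ca,0),\qquad u=(0,sa),\qquad z=\big(c(a-b),-sb\big),\qquad v=\big(c\kappa b,\ s(\kappa b-a)\big).$$
Then $u\in\partial g(x)$, $w=C(x)=\frac\ell2Eb$, $x+u=Ea$ and $x-z=u+v+w=Eb$. Moreover,
$$\ip{v(a)}{z(\tilde a)}=c^2\kappa\ip b{\tilde a}+s^2\ip a{\tilde b}-\kappa\ip b{\tilde b}=s^2K(a,\tilde a).$$
Lemma~\ref{lem:pairing} supplies $h$ with $v\in\partial h(z)$, and so $B$ is realized.

The problem is convex whenever $C$ is a gradient. This holds if $\ell=0$, where $C=0$, and if $B$ is a gradient. If $D$ has two points, we extend $B$ instead by the affine map with matrix $\Delta b\,\Delta b^\top/\ip{\Delta b}{\Delta a}$, or by a constant if $\Delta b=0$. The matrix is symmetric with eigenvalues in $[0,1/\beta]$, so this extension is a $\beta$-cocoercive gradient.
\end{proof}

{\bfseries Remark}. A map $T$ is firmly nonexpansive if and only if $I-T$ is. The case $\ell=0$ therefore says that the restrictions of Douglas-Rachford operators of convex functions to invariant subspaces are exactly the firmly nonexpansive maps. For $0<\ell\le2$, no condition on pairs of points describes the operators realized by convex problems. Indeed, with $\beta=1-\ell/4$ and $\theta$ small, $M_\theta$ is realized on every pair but not on a triangle.

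\begin{corollary}[Convexity is worth a factor of two]\label{cor:two}
Let $0<\ell\le2$. The mapping $G$ of any operator problem with parameter $\ell$ is realized by a convex problem with parameter $2\ell$. This is false if $2\ell$ is replaced by any $\ell'<2\ell$.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:master} and Theorem~\ref{thm:main}(i). If $\ell'<2\ell$, Theorem~\ref{thm:main}(ii) gives a $(1-\ell/4)$-cocoercive $B$ that no convex problem with parameter $\ell'$ realizes. By Theorem~\ref{thm:converse}, $B$ is realized by an operator problem with parameter $\ell$. A convex problem realizing the mapping $G$ of this operator problem would also realize $B$.
\end{proof}

The extra variables cannot be avoided, even for operators that are far more cocoercive than Theorem~\ref{thm:main} requires.

\begin{theo}[The dimension must double]\label{thm:dim}
Let $0\le\ell\le4$, $p\ge2$ and $\beta>0$. There is a $\beta$-cocoercive operator on $\RR^p$ that is realized by no convex problem of dimension $n<2p$.
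\end{theo}
\begin{proof}
Let $\Pi_\BB$ be the projection onto the closed unit ball $\BB$ of $\RR^p$. The operators
$$B_\theta=\frac1{2\beta}\big(I-Q_\theta(2\Pi_\BB-I)\big)$$
are $\beta$-cocoercive and agree with $M_\theta$ on $\BB$. Suppose that all of them are realized in dimension less than $2p$. Choose a sequence $\theta\downarrow0$ along which the dimension $n$ is constant and the isometries converge.

\emph{Passing to the limit.} Each of these problems has $G(0)=0$. Let $x^*=z^*$, $u^*,v^*,w^*$ be attached to $0$, so that $x^*+u^*=0$ and $u^*+v^*+w^*=0$. Replace the three functions by
$$g(x^*+\cdot)-\ip{u^*}{\cdot},\qquad h(x^*+\cdot)-\ip{v^*}{\cdot},\qquad f(x^*+\cdot)-\ip{w^*}{\cdot}.$$
By \eqref{eq:incl} and \eqref{eq:lin} this leaves $G$ unchanged, and now $\prox_g$, $\prox_h$ and $\nabla f$ vanish at $0$. By the Arzel\`a-Ascoli theorem they converge locally uniformly along a subsequence. Proximal operators are exactly the $1$-Lipschitz gradients of convex functions~\citep{moreau}. This property, like (A1), is preserved in the limit. We obtain a convex problem in $\RR^n$ that realizes $B_0=(I-\Pi_\BB)/\beta$. It satisfies $0\in\partial g(0)\cap\partial h(0)$ and $\nabla f(0)=0$, and Lemma~\ref{lem:rotation} gives $\|\hat u\|^2=\frac12$ at the points $Ea_j$.

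\emph{The zeros of the limit problem.} We use the product structure of the set of zeros, which is known for Douglas-Rachford splitting~\citep{paramonotone}. Let $a,\tilde a\in\BB$ and consider the vectors attached to $Ea$ and $E\tilde a$. Both points are zeros of $G$, so \eqref{eq:id} gives
$$\ip{\Delta u}{\Delta x}+\ip{\Delta v}{\Delta z}+\ip{\Delta w}{\Delta x}=0 .$$
The three terms are nonnegative and hence vanish. By cocoercivity, $w$ is constant on $\BB$. Thus $w=0$, $z=x$ and $v=-u$ there.

Since $\ip{\Delta u}{\Delta x}=0$, both subgradient inequalities for $g$ between $x(a)$ and $x(\tilde a)$ are equalities, and therefore $u(\tilde a)\in\partial g(x(a))$. In the same way, $-u(\tilde a)\in\partial h(x(a))$. These inclusions imply
$$G\big(x(a)+u(\tilde a)\big)=0\qquad\text{and}\qquad\ip{u(\tilde a)}{x(a)}=0,$$
the first by \eqref{eq:incl} and \eqref{eq:lin}, and the second by monotonicity of $\partial g$ and $\partial h$ against the origin.

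\emph{Counting dimensions.} Let $\Pi$ be the orthogonal projector onto the span of $u(\BB)$, and let $P=E^\top\Pi E$. By the orthogonality just proved, $u(a)=\Pi Ea$ and $x(a)=(I-\Pi)Ea$ on $\BB$. Since $\zer B_0=\BB$, Lemma~\ref{lem:zeros} yields
$$(I-P)a+P\tilde a\in\BB\qquad\text{for all }a,\tilde a\in\BB .$$
Maximizing the inner product with a vector $\nu$ gives $\|(I-P)\nu\|+\|P\nu\|\le\|\nu\|$. This is the equality case of the triangle inequality, so every $\nu\ne0$ is an eigenvector of $P$, and $P$ is a multiple of the identity. From $\ip{P\hat a}{\hat a}=\|\hat u\|^2=\frac12$ we get $P=\frac12I$. Hence $\Pi E$ and $(I-\Pi)E$ are both injective. Their ranges are orthogonal, so $n\ge2p$, a contradiction.
\end{proof}

The functions produced by Lemma~\ref{lem:pairing} may look artificial. Our last theorem shows that the same behavior occurs when a fixed quadratic is minimized over the intersection of two sets.

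\begin{theo}[Two sets]\label{thm:sets}
Let $0\le\ell\le4$ and $\delta>0$, and let $B:D\to\RR^p$ be $(1-\ell/8)$-cocoercive with $0\in D$ and $B(0)=0$. Take $E$ and $f$ from Theorem~\ref{thm:main}, with $f$ regarded as a function on $\RR^{3p}\times\RR^2$. There are closed convex sets $S_1,S_2\subseteq\RR^{3p+2}$ and a point $y^*$ such that the problem formed by $f$ and their indicator functions satisfies
$$\big\|G\big(y^*+(Ea,0,0)\big)-(EB(a),0,0)\big\|\le\delta\|a\|^2\qquad\text{for all }a\in D .$$
In particular $G(y^*)=0$. If $D$ is finite, the two sets are polyhedra.
\end{theo}
\begin{proof}
With $g,h$ and $x,z,u,v$ as in the proof of Theorem~\ref{thm:main}, let
$$S_1=\{(\xi,t,0):t\ge\delta g(\xi)\},\qquad S_2=\{(\xi,0,t):t\ge\delta h(\xi)\},\qquad y^*=(0,-1/\delta,1/\delta).$$
If $D$ is finite, $g$ and $h$ are maxima of finitely many affine functions, so these sets are polyhedra.

Fix $a\in D$. By Lemma~\ref{lem:pairing}, $g(x)=h(z)=m$, where $m=\frac14(\ip ab-\beta\|b\|^2)$. Since $B(0)=0$ and $\beta\ge\frac12$, we have $0\le m\le\|a\|^2/8$.

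The vector $(u,-1/\delta)$ is normal to the epigraph of $\delta g$ at $(x,\delta m)$, so this point is the projection of $(x+u,\delta m-1/\delta)$ onto the epigraph. Projections are $1$-Lipschitz. Hence the projection $X$ of $Y=(Ea,-1/\delta,1/\delta)$ onto $S_1$ lies within $2\delta m$ of $(x,0,0)$. In the same way, the projection of $(z+v,1/\delta,-1/\delta)$ onto $S_2$ lies within $2\delta m$ of $(z,0,0)$.

As $\ell\le4$, the map $2I-\nabla f$ is $2$-Lipschitz. So $2X-Y-\nabla f(X)$ lies within $4\delta m$ of $(z+v,1/\delta,-1/\delta)$, and its projection $Z$ onto $S_2$ lies within $6\delta m$ of $(z,0,0)$. Therefore $G(Y)=X-Z$ lies within $8\delta m\le\delta\|a\|^2$ of $(x-z,0,0)=(Eb,0,0)$.
\end{proof}

To see what this means for convergence rates, fix $N$ and real coefficients $c_{k,i}$, and consider the method
$$y^{k+1}=y^k-\sum_{i=0}^kc_{k,i}\,G(y^i).$$
This covers the relaxed, inertial and Halpern variants of \eqref{eq:alg}. Let $\rho_{\rm cvx}(\ell)$ be the supremum of $\|G(y^N)\|/\|y^0-y^*\|$ over convex problems, zeros $y^*$ of $G$ and points $y^0\ne y^*$. Let $\rho_{\rm poly}(\ell)$ be the same supremum when $f$ is the quadratic above and $g,h$ are indicator functions of polyhedra. Finally, let $\rho(\beta)$ be the supremum when $G$ is an arbitrary $\beta$-cocoercive operator. All three range over all dimensions.

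\begin{corollary}[Transfer of worst cases]\label{cor:transfer}
For $0\le\ell<4$ and every such method,
$$\rho(1-\ell/8)\le\rho_{\rm poly}(\ell)\le\rho_{\rm cvx}(\ell)\le\rho(1-\ell/4).$$
For Douglas-Rachford splitting ($\ell=0$) the four quantities are equal.
\end{corollary}
\begin{proof}
The second inequality is trivial and the third is \eqref{eq:master}. For the first, let $a^0,\dots,a^N$ be a run of the method on a $(1-\ell/8)$-cocoercive operator $B$, translated so that the chosen zero is $0$. Apply Theorem~\ref{thm:sets} with $D=\{0,a^0,\dots,a^N\}$ and start at $y^0=y^*+(Ea^0,0,0)$. By \eqref{eq:master}, $G$ is Lipschitz with a constant independent of $\delta$. Induction on $k$ then gives $y^k=y^*+(Ea^k,0,0)+\mathcal O(\delta)$ for $k\le N$. Hence $\|G(y^N)\|\to\|B(a^N)\|$ as $\delta\to0$, while $\|y^0-y^*\|=\|a^0\|$.
\end{proof}

Thus, when $f=0$, function values cannot improve any dimension-free residual bound of this kind. When $\gamma L>0$, they can at most replace $\gamma L$ by $\gamma L/2$ in the best bound that follows from \eqref{eq:master}. Two questions remain open for $0<\gamma L<4$. We have found the largest cocoercive class that convex problems realize, but not a description of all the operators they realize. We also do not know where between $2p$ and $3p$ the least sufficient dimension lies.

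\end{document}
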